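# On the Inverse Function Theorem for Lipschitz Differential Operators and on Stability of Extremals of $C^{1,1}$ Variational Integrals

Claude

*Autonomous unpublished manuscript*

Let $F$ be a second-order operator in divergence form, acting on $\mathbb R^N$-valued $H^1$ functions on a bounded Lipschitz domain in $\mathbb R^d$. Its nonlinearity is measurable in $x$ and globally Lipschitz in $(u,\nabla u)$. Suppose that $N<d$, or that a weak form of the Legendre–Hadamard condition holds in one direction. We prove that $F$ has a Lipschitz local inverse at $\bar u$ if and only if its linearizations near $\bar u$ have uniformly bounded inverses. No convex hull is taken, and the moduli are exact. For every $N\ge d$ the statement fails without the extra condition.

For variational integrals with $C^{1,1}$ Lagrangian, under the same hypotheses, the Aubin property of the extremals is equivalent to strong regularity. At a strongly regular extremal we also construct smooth Lagrangians along which the second-order subdifferentials of Clarke's type of the local Legendre transform are stable.

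---

For smooth data, the second derivative decides whether a solution survives a perturbation. For $C^{1,1}$ data one has only generalized second derivatives. Following Zolezzi [23], Ovcharova and Gwinner [19] studied the behaviour under perturbations of the subdifferential $\partial_c^2$ of Georgiev and Zlateva [8]. They proved weak\* upper convergence when the first derivatives converge in the Lipschitz seminorm, and applied it to multipliers and to functionals of the calculus of variations. Behind these applications lies the question of which second-order information decides the stability of the extremals of
$$J(u)=\int_\Omega L(x,u,\nabla u)\,dx .$$
We answer it in $H^1$, under the hypotheses above.

The known nonsmooth inverse function theorems use more than the actual derivatives. Clarke [3] requires their convex hull to be nonsingular, which is sufficient but not necessary; see Páles [20] for Banach spaces. Kummer's exact criterion in $\mathbb R^n$ [12] uses all limits of difference quotients. The function $|t|$ shows that invertible derivatives alone are not enough.

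The Aubin property is not enough either, even for the gradient of a piecewise quadratic function on $\mathbb R^2$ [11]. In finite dimensions it implies strong regularity for variational inequalities over polyhedral sets [5] and over $C^2$-cone reducible sets [13], but not over all convex sets [13]; see also [18]. For nonsmooth elliptic problems, [4] treats directional derivatives of a solution map, and [21] gives an implicit function theorem with rough coefficients and a differentiable nonlinearity.

We show that these distinctions disappear for a large class of differential operators (Theorems 3.1 and 4.1, Corollary 5.1). The nonlinearity may be jointly nonsmooth in $u$ and $\nabla u$, and it need not be monotone. Only linearizations at Sobolev functions close to $\bar u$ enter. This is essential, since a criterion using the pointwise generalized derivatives of the integrand would not be necessary (Example 5.3).

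The proof mollifies a partial inverse of the nonlinearity, at scale $\varepsilon$ in the gradient variable and at scale $\varepsilon^2$ in $u$. Averages in the first variable are produced by laminates. Averages in the second cannot be produced in this way, because $u$ cannot oscillate at fixed amplitude in a bounded subset of $H^1$. We produce them, for the adjoint operator only, by independent random shifts, and we recover injectivity from the Fredholm index.

Several tools are classical. Partial inverses come from Spingarn [22] and the lamination formula from Backus [2] (see [16, Chapter 9]). Lemma 2.6 adapts the idea of Alberti's Lusin theorem [1]. The counterexample in Section 4 is suggested by Hill's composites with constant shear modulus [9].

## 1. Notations and definitions

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $X$ be a closed subspace of $H^1(\Omega;\mathbb R^N)$ containing $H^1_0(\Omega;\mathbb R^N)$. Points of the Euclidean space $Z=\mathbb R^N\times\mathbb R^{N\times d}$ are written $z=(s,\xi)$. A *field* is an element of $L^2(\Omega;Z)$. We put $ju=(u,\nabla u)$ and $\|u\|=\|ju\|_2$, and $j^*:L^2(\Omega;Z)\to X^*$ is the adjoint of $j$. Balls are open. Throughout we assume:

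**(A)** $a:\Omega\times Z\to Z$ is Borel, $a(\cdot,0)\in L^2$, and each $a(x,\cdot)$ is Lipschitz with constant $\Lambda$.

We study $F:X\to X^*$, $F(u)=j^*a(\cdot,ju)$. If $a=\nabla_zL$, with $L$ Borel and $L(\cdot,0)\in L^1$, we call $L$ a *$C^{1,1}$ Lagrangian*; then $F=J'$. For $A\in L^\infty(\Omega;\mathcal L(Z))$ let $T_A=j^*Aj$, so that $T_A^*=T_{A^T}$.

**Definition 1.1.** A point $z$ is *admissible* for $x$ if $a(x,\cdot)$ is differentiable at $z$ and $z$ is a Lebesgue point of the Jacobian $Da(x,\cdot)$. A field is admissible if it is so at a.e. $x$. We put $\mathcal R=\{u\in X: ju\text{ is admissible}\}$.

The admissible pairs $(x,z)$ form a Borel set whose $x$-sections have full measure. For $y=(y_0,y')\in Z$ let
$$\phi_y(x)=\operatorname{dist}(x,\partial\Omega)\,(y_0+y'x).\tag{1}$$
For a.e. $x$, the map $y\mapsto j\phi_y(x)$ is a linear isomorphism of $Z$. By Fubini's theorem, given $u\in X$, we have $u+\phi_y\in\mathcal R$ for a.e. $y$. Thus $\mathcal R$ is dense. At $u\in\mathcal R$, dominated convergence gives the Gateaux derivative $F'(u)=T_{Da(ju)}$. Here and below we often suppress $x$.

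**Definition 1.2.** A map $G$ is *$c$-open* on $U$ if $G(B(u,t))\supset B(G(u),ct)$ whenever $B(u,t)\subset U$. The supremum of the $c\ge0$ for which this holds on some neighbourhood of $\bar u$ is $\operatorname{sur}G(\bar u)$. The map is *strongly regular* at $\bar u$ if it maps a neighbourhood of $\bar u$ bijectively onto a neighbourhood of $G(\bar u)$, with Lipschitz inverse.

The inequality $\operatorname{sur}G(\bar u)>0$ is equivalent to metric regularity of $G$ and to the Aubin property of $G^{-1}$ [6]. For linear $T$ we have $\operatorname{sur}T=\inf_{\|\phi\|=1}\|T^*\phi\|$.

For a $C^{1,1}$ function $\varphi$ we use, as in [8, 19],
$$\varphi^{00}(f;h_1,h_2)=\limsup_{g\to f,\ t\downarrow0}t^{-1}\langle\varphi'(g+th_1)-\varphi'(g),h_2\rangle ,$$
and $\partial_c^2\varphi(f)$ is the set of bounded bilinear forms majorized by $\varphi^{00}(f;\cdot,\cdot)$.

A unit vector $n\in\mathbb R^d$ splits $Z$ orthogonally into
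$$Z_1=\{(s,\xi):\xi n=0\},\qquad Z_2=\{(0,\zeta\otimes n):\zeta\in\mathbb R^N\}.$$
Subscripts $1,2$ on vectors and matrices refer to this splitting. If $A_{22}$ is invertible, the *partial inverse* of $A$ is
$$A^\#=\begin{pmatrix}A_{11}-A_{12}A_{22}^{-1}A_{21}&A_{12}A_{22}^{-1}\\-A_{22}^{-1}A_{21}&A_{22}^{-1}\end{pmatrix}.\tag{2}$$
Then $A^{\#\#}=A$ and, with $\Sigma z=z_1-z_2$,
$$\sigma=Ae\iff\sigma_1+e_2=A^\#(e_1+\sigma_2),\qquad (A^T)^\#=\Sigma(A^\#)^T\Sigma.\tag{3}$$
Our structural condition is the following.

**(L)** There are $n$ and $M$ with this property. For a.e. $(x,s)$ there is a closed convex set $\mathcal C(x,s)$ of invertible matrices $H$ with $|H|,|H^{-1}|\le M$, such that for a.e. $\xi$ the matrix $Da(x,s,\xi)_{22}$ has an inverse in $\mathcal C(x,s)$.

The Legendre–Hadamard inequality $\zeta\cdot(Da)_{22}\zeta\ge m|\zeta|^2$, with $m>0$, in a single direction $n$ implies (L). Indeed, the inverses then satisfy the convex conditions $|H|\le1/m$ and $\zeta\cdot H\zeta\ge m\Lambda^{-2}|\zeta|^2$. Condition (L) also holds if $(Da)_{22}$ is a constant invertible matrix of any signature.

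## 2. Some properties of Lipschitz maps and of laminates

**Lemma 2.1** (John [10]). *Let $G$ be a Lipschitz local homeomorphism from a ball $B(z_0,r)$, $0<r\le\infty$, of a Banach space into a Banach space. Suppose that $\liminf_{z'\to z}\|G(z')-G(z)\|/\|z'-z\|\ge c>0$ at every $z$. Then $G$ has a $1/c$-Lipschitz right inverse $S$ on $B(G(z_0),cr)$ with $S(G(z_0))=z_0$.*

It follows that $S\circ G$ is the identity on every connected set that contains $z_0$ and is mapped into $B(G(z_0),cr)$. Indeed, its fixed points form a relatively open and closed subset.

**Lemma 2.2.** *(a) Let $G^\varepsilon:U\to X^*$ be continuous and Gateaux differentiable on an open set $U\subset X$, with $\operatorname{sur}(G^\varepsilon)'(u)\ge c>0$ on $U$. If $G^\varepsilon\to G$ uniformly, then all $G^\varepsilon$ and $G$ are $c$-open on $U$.*

*(b) If $F$ is $c$-open near $u\in\mathcal R$, then $\operatorname{sur}F'(u)\ge c$.*

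**Proof.** (a) This is Ekeland's argument [7]. Let $\tilde G$ be one of these maps, $B(u,t)\subset U$, and $\|f-\tilde G(u)\|<c't'$ with $c'<c$, $t'<t$. The variational principle gives $v\in B(u,t')$ that locally minimizes $\|\tilde G(\cdot)-f\|+c'\|\cdot-v\|$. Suppose that $g=f-\tilde G(v)\neq0$.

If $\tilde G=G^\varepsilon$, this function decreases in a direction $h$ with $(G^\varepsilon)'(v)h=g$ and $\|h\|\le\|g\|/c$. This contradiction shows that $G^\varepsilon$ is $c$-open. If $\tilde G=G$, fix a small $\tau>0$ and $c''\in(c',c)$. Solve $G^\varepsilon(v')=G^\varepsilon(v)+\tau g$ with $\|v'-v\|\le\tau\|g\|/c''$. For small $\varepsilon$, the point $v'$ again contradicts minimality.

(b) Let $\|f\|<c$. For small $t$ we have $F(u+th_t)=F(u)+tf$ with $\|h_t\|<1$. Pointwise,
$$|t^{-1}(a(ju+t\,jh_t)-a(ju))-Da(ju)jh_t|\le\omega_t|jh_t|,$$
where $\omega_t\le2\Lambda$ and $\omega_t\to0$ in measure. Hence $\langle f,\phi\rangle\le\|F'(u)^*\phi\|+\|\omega_t\,j\phi\|_2$ for every $\phi\in X$, and the last term tends to $0$. □

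The next lemma resembles Clarke's theorem, with the convex hull taken after inversion.

**Lemma 2.3.** *Let $\Phi:\mathbb R^m\to\mathbb R^m$ be Lipschitz and $\mathcal K$ a compact convex set of invertible matrices. If $D\Phi(z)$ has an inverse in $\mathcal K$ for a.e. $z$, then $\Phi$ is a homeomorphism onto $\mathbb R^m$ and $\operatorname{Lip}\Phi^{-1}\le\max_{K\in\mathcal K}|K|$.*

**Proof.** The case $m=1$ is clear. For $m\ge2$, the determinant has constant sign on $\mathcal K$. Up to a reflection, $\Phi$ is therefore a map of bounded length distortion. By [15], such a map of $\mathbb R^m$ is open and discrete, it changes lengths of paths by at most a fixed factor, and every rectifiable path starting at $\Phi(z)$ has a lift starting at $z$.

Let $\mathcal N$ be the null set where the hypothesis fails. Fix $z_0$ and put $y_0=\Phi(z_0)$. For a.e. $y$, the segment from $y$ to $y_0$ meets $\Phi(\mathcal N)$ in a set of length zero. Any lift $\gamma:[0,1]\to\mathbb R^m$ of such a segment is Lipschitz, with $\gamma'\in\mathcal K(y_0-y)$ a.e. If it starts close to $z_0$, it ends at $z_0$, because it is short and $\Phi^{-1}(y_0)$ is discrete. Thus
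$$z-z_0\in\mathcal K(\Phi(z)-y_0)\tag{4}$$
for a dense set of $z$ near $z_0$, by openness, and then for all $z$ near $z_0$.

For $K\in\mathcal K$, the homotopy $(1-t)(z-z_0)+tK(\Phi(z)-y_0)$ stays in $\mathcal K(\Phi(z)-y_0)$. It vanishes only at $z_0$, so the local degree of $\Phi$ is $\pm1$. Since $\det D\Phi$ has constant sign, a.e. value near $y_0$ is taken exactly once in a small ball about $z_0$. Openness now gives local injectivity. Apply Lemma 2.1, using (4). □

**Lemma 2.4.** *Let $p$ be a periodic Lipschitz function on $\mathbb R$, $\nu$ a unit vector, and $q_k(x)=p'(k\,x\cdot\nu)$.*

*(a) For $\zeta\in L^2(\Omega;\mathbb R^N)$ there are $\varphi_k\rightharpoonup0$ in $H^1_0$ with $j\varphi_k-q_k(0,\zeta\otimes\nu)\to0$ in $L^2$.*

*(b) If a field $\tau=(\tau_0,\tau')$ satisfies $\tau'\nu=0$, then $\|j^*(q_k\tau)\|\to0$.*

**Proof.** By density we may take $\zeta,\tau\in C_c^\infty$. In (a) put $\varphi_k=k^{-1}p(k\,x\cdot\nu)\zeta$. In (b), two integrations by parts give
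$$\int q_k\,\tau\cdot j\phi=\int q_k(\tau_0-\operatorname{div}\tau')\cdot\phi=-\frac1k\int p(k\,x\cdot\nu)\,\partial_\nu\big[(\tau_0-\operatorname{div}\tau')\cdot\phi\big]=O(\|\phi\|/k).\qquad\square$$

Given $m$, let $\chi_i^k$ be the indicator of $\{x:k\,x\cdot n\in[\frac{i-1}m,\frac im)+\mathbb Z\}$, $1\le i\le m$. Lemma 2.4 applies to $\chi_i^k-1/m$ with $\nu=n$.

**Lemma 2.5.** *Let $A^1,\dots,A^m$, their partial inverses $B^i$, and $A=(\frac1m\sum B^i)^\#$ be defined a.e. and bounded by $C_0$. Put $A_{(k)}=\sum_i\chi_i^kA^i$. For each $h\in X$ there are $h_k\rightharpoonup h$ with*
$$T_{A_{(k)}}h_k\to T_Ah,\qquad\limsup\|h_k\|\le C(C_0)\|h\|.$$
*The same holds for the adjoint operators.*

**Proof.** Put $\sigma=A\,jh$ and $w=(jh)_1+\sigma_2$. Define
$$e^i=w_1+(B^iw)_2,\qquad\sigma^i=(B^iw)_1+w_2 .$$
By (3), $\sigma^i=A^ie^i$, and the means over $i$ are $jh$ and $\sigma$. Moreover $e^i-jh\in Z_2$ and $\sigma^i-\sigma\in Z_1$. Lemma 2.4(a) gives $h_k\rightharpoonup h$ with $jh_k-\sum\chi_i^ke^i\to0$. Lemma 2.4(b) gives $j^*(\sum\chi_i^k\sigma^i)\to j^*\sigma$. The norm bound follows from $|e^i|\le C|jh|$. By (3), the formula for $A$ commutes with transposition, which gives the last assertion. □

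**Lemma 2.6.** *Let $z=(v,\xi)$ be an admissible field with $v\in X$, and let $0<\delta<1/2$. There are $u_k\in\mathcal R$ with $\limsup\|u_k-v\|\le\delta^{-1}\|\xi-\nabla v\|_2$ such that, for every $h\in X$,*
$$\limsup\|(F'(u_k)-T_{Da(z)})h\|\le2\Lambda\sqrt{d\delta}\,\|h\|.$$
*The same sequence satisfies this estimate for the adjoints.*

**Proof.** Let $p$ be $1$-periodic, with $p'=1-1/\delta$ on $(0,\delta)$ and $p'=1$ on $(\delta,1)$. Choose $\omega_k\in C_c^\infty$ converging to $\xi-\nabla v$ in $L^2$, and $m_k\to\infty$ with $\|\omega_k\|_{C^1}/m_k\to0$. Put
$$v_k=v+m_k^{-1}\sum_{\alpha=1}^dp(m_kx_\alpha)\,\omega_ke_\alpha .$$
Then $\limsup\|v_k-v\|\le\delta^{-1}\|\xi-\nabla v\|_2$. Let $E_k$ be the set where some $m_kx_\alpha$ lies in $[0,\delta]+\mathbb Z$. We have $\limsup\int_{E_k}\psi\le d\delta\int\psi$ for $0\le\psi\in L^1$. Also $g_k=(jv_k-z)1_{\Omega\setminus E_k}\to0$ in $L^2$.

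With $\phi_y$ from (1), let $\Delta(t,x,g)$ be the mean over $|y|<1$ of
$$|Da(x,z(x)+g+t\,j\phi_y(x))-Da(x,z(x))| .$$
This is bounded, and it is continuous in $g$ for $t>0$. By admissibility, $\Delta(t,x,0)\to0$ as $t\to0$. Hence $\int\Delta(t_k,x,g_k(x))\,dx\to0$ if $t_k\to0$ slowly enough. We can therefore choose $|y_k|<1$ such that $u_k=v_k+t_k\phi_{y_k}\in\mathcal R$ and
$$\int_{\Omega\setminus E_k}|Da(ju_k)-Da(z)|\to0 .$$
It follows that $\limsup\int|Da(ju_k)-Da(z)|^2|jh|^2\le4\Lambda^2d\delta\|h\|^2$. □

## 3. An approach by partial inversion

**Theorem 3.1.** *Assume (A) and (L), and let $\bar u\in X$.*

*(a) $\displaystyle\operatorname{sur}F(\bar u)=\liminf_{\mathcal R\ni u\to\bar u}\operatorname{sur}F'(u)$.*

*(b) $F$ is strongly regular at $\bar u$ if and only if $F'(u)$ is invertible for all $u\in\mathcal R$ near $\bar u$ and*
$$\ell:=\limsup_{\mathcal R\ni u\to\bar u}\|F'(u)^{-1}\|<\infty .$$
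*In that case $\ell$ is the Lipschitz modulus of the local inverse at $F(\bar u)$.*

The proof uses three lemmas, in which (A) and (L) are assumed. Fix smooth probability densities $\rho$ on $\mathbb R^N$ and $\rho'$ on $\mathbb R^{N\times d}$, supported in the unit balls. Constants $C$ depend only on $\Omega,N,\Lambda,M,\rho,\rho'$. We write $\Pi(s,\xi)=(0,\xi)$.

**Lemma 3.2.** *For small $\varepsilon>0$ there are maps $a^\varepsilon$, smooth in $z$, that satisfy (A) with Lipschitz constant $C$ and $|a^\varepsilon-a|\le C\varepsilon$. If $a$ comes from a Lagrangian, so does $a^\varepsilon$.*

**Proof.** Call $(x,s)$ *good* if the condition in (L) holds there and $(s,\xi)$ is admissible for $x$ for a.e. $\xi$. Almost every pair is good. We disregard the null set of $x$ for which this fails on a set of $s$ of positive measure.

The map $\Phi_x(z)=z_1+a(x,z)_2$ preserves the coordinate $s$. For good $(x,s)$, the inverse Jacobians of its restriction to $\{s\}\times\mathbb R^{N\times d}$ have the form
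$$\begin{pmatrix}I&0\\P&H\end{pmatrix},\qquad|P|\le M\Lambda,\quad H\in\mathcal C(x,s).$$
By Lemma 2.3 this restriction is bi-Lipschitz with constant $C$. By continuity the same estimate holds for all $s$. Hence $\Phi_x$ is a bi-Lipschitz embedding of $Z$, and it is onto by invariance of domain. Define the $C$-Lipschitz Carathéodory map
$$b(x,w)=a(x,z)_1+z_2,\qquad z=\Phi_x^{-1}(w).$$
For good $(x,s)$ and a.e. $\omega$, the point $z=\Phi_x^{-1}(s,\omega)$ is admissible and
$$Db(x,s,\omega)=Da(x,z)^\#,\qquad Db(x,s,\omega)_{22}\in\mathcal C(x,s).\tag{5}$$

Put
$$b^\varepsilon(x,s,\omega)=\iint b(x,s+\varepsilon^2y,\omega+\varepsilon y')\rho(y)\rho'(y')\,dy\,dy',$$
and, for good $(x,s)$,
$$P^\varepsilon(x,s,\omega)=\int Db(x,s,\omega+\varepsilon y')\rho'(y')\,dy'.$$
Then $P^\varepsilon_{22}\in\mathcal C(x,s)$ and
$$Db^\varepsilon(x,s,\omega)=\int P^\varepsilon(x,s+\varepsilon^2y,\omega)\rho(y)\,dy.\tag{6}$$
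In $P^\varepsilon\Pi$ the derivative can be moved onto $\rho'$. So $P^\varepsilon\Pi$ is $C/\varepsilon$-Lipschitz in good values of $s$, and
$$|(Db^\varepsilon(x,s,\omega)-P^\varepsilon(x,s',\omega))\Pi|\le C\varepsilon\quad\text{if $(x,s')$ is good and }|s'-s|\le\varepsilon^2.\tag{7}$$
For small $\varepsilon$ and fixed $(x,s)$, every average over $\omega$ of $Db^\varepsilon(x,s,\omega)_{22}$ therefore has an inverse of norm at most $2M$. Consequently
$$\Psi_x^\varepsilon(w)=w_1+b^\varepsilon(x,w)_2$$
is a diffeomorphism of $Z$ that preserves $s$ and is bi-Lipschitz with constant $C$. Define
$$a^\varepsilon(x,z)=b^\varepsilon(x,w)_1+w_2,\qquad w=(\Psi^\varepsilon_x)^{-1}(z).$$
Then $Da^\varepsilon(z)=Db^\varepsilon(w)^\#$. The same formulas with $b$ in place of $b^\varepsilon$ give $\Phi_x^{-1}$ and $a$. Since $|b^\varepsilon-b|\le C\varepsilon$, we get $|a^\varepsilon-a|\le C\varepsilon$.

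Finally, by (3), $A$ is symmetric if and only if $B=A^\#$ satisfies $B=\Sigma B^T\Sigma$. This linear condition is preserved by averaging. □

Let $F^\varepsilon(u)=j^*a^\varepsilon(ju)$. It is $C$-Lipschitz, it is Gateaux differentiable everywhere, and $\|F^\varepsilon(u)-F(u)\|\le C\varepsilon$. For $u,u'\in X$ write
$$w=(\Psi^\varepsilon)^{-1}(ju)=(u,\omega),\qquad w'=(\Psi^\varepsilon)^{-1}(ju')=(u',\omega'),\qquad\omega_t=\omega+t(\omega'-\omega),$$
and define
$$B=\int_0^1Db^\varepsilon(x,u,\omega_t)\,dt,\qquad T^\varepsilon(u,u')=T_{B^\#}.\tag{8}$$
The argument $u$ is kept fixed in this integral. Note that $T^\varepsilon(u,u)=(F^\varepsilon)'(u)$.

**Lemma 3.3.** *For fixed $\varepsilon$, uniformly as $\|u'-u\|\to0$,*
$$\|F^\varepsilon(u')-F^\varepsilon(u)-T^\varepsilon(u,u')(u'-u)\|=o(\|u'-u\|).$$

**Proof.** Let $h=u'-u$. The remainder $b^\varepsilon(w')-b^\varepsilon(w)-B(w'-w)$ equals $b^\varepsilon(u',\omega')-b^\varepsilon(u,\omega')-B(h,0)$. Since $Db^\varepsilon$ is bounded and Lipschitz, its modulus is at most $C_\varepsilon\min(1,|jh|)\,|h|$. By (3), the same type of bound holds for $a^\varepsilon(ju')-a^\varepsilon(ju)-B^\#jh$. Its $L^2$ norm is $o(\|h\|)$, by Hölder's inequality and the embedding $H^1\subset L^q$ for some $q>2$. □

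The main step is to reproduce these operators by linearizations of $F$ itself.

**Lemma 3.4.** *Let $\eta>0$ and $\mathcal U=\mathcal R\cap B(\bar u,\eta)$. There is $r>0$ such that the following hold for $\varepsilon<r$, $u,u'\in B(\bar u,r)$ and $T=T^\varepsilon(u,u')$.*

*(a) For every $\phi\in X$ there are $u_k\in\mathcal U$ and $\phi_k\rightharpoonup\phi$ with*
$$\limsup\|F'(u_k)^*\phi_k-T^*\phi\|\le\eta\|\phi\|.$$

*(b) If all $F'(v)$, $v\in\mathcal U$, have inverses of norm at most $1/(3\eta)$, then $T$ is Fredholm of index zero.*

**Proof.** We shall choose small numbers $\tau$ and $\delta$ first, and then $r$.

*Step 1: random shifts of $u$.* Let
$$\gamma(\tau)=\sup\{\|1_Eh\|_2:\|h\|\le1,\ |E|\le\tau\}.$$
By the Sobolev embedding, $\gamma(\tau)\to0$ as $\tau\to0$. By duality,
$$\|j^*(g,0)\|\le\gamma(\tau)\|g\|_2\quad\text{if $g$ vanishes outside a set of measure at most }\tau.\tag{9}$$
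Using a grid, cover $\Omega$ up to a null set by finitely many disjoint open sets $Q\subset\Omega$ with $|Q|\le\tau$. Put $\theta_Q=\min(1,K\operatorname{dist}(\cdot,\mathbb R^d\setminus Q))$. Take $K$ so large that $\Omega'=\{\sum\theta_Q=1\}$ satisfies $|\Omega\setminus\Omega'|\le\tau$.

Let $y_Q$ be independent random vectors with density $\rho$, and set
$$v=u+\varepsilon^2\sum_Q\theta_Qy_Q\in X.$$
Then $|v-u|\le\varepsilon^2$ and $\|v-u\|\le C_\tau\varepsilon^2$. For a.e. $x$ the law of $v(x)$ has a density. So, almost surely, $(x,v(x))$ is good for a.e. $x$. Define
$$B^v=\int_0^1P^\varepsilon(x,v,\omega_t)\,dt,\qquad T^v=T_{(B^v)^\#}.$$
By (7), $|(B^v-B)\Pi|\le C\varepsilon$. By (6), $\mathbb E\,B^v=B$ on $\Omega'$.

Formula (2) shows that $B^\#\Pi$ depends only on $B\Pi$, in a Lipschitz way on the matrices considered here. It also gives
$$B^\#(I-\Pi)=\Theta\,B(I-\Pi),\qquad\Theta=\begin{pmatrix}I&-B_{12}B_{22}^{-1}\\0&-B_{22}^{-1}\end{pmatrix},$$
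where $\Theta$ too depends only on $B\Pi$. Therefore
$$\|T^v-T-T_{E^v}\|\le C\varepsilon,\qquad E^v:=\Theta\,(B^v-B)(I-\Pi).\tag{10}$$
The operator $T_{E^v}$ involves no derivative of its argument, so it is compact.

Fix $\phi$. The field $(E^v)^Tj\phi$ has the form $(g,0)$ with $|g|\le C|j\phi|$. Its restrictions to the sets $Q\cap\Omega'$ are independent and have mean zero. Since $X^*$ is a Hilbert space, (9) yields
$$\mathbb E\,\|j^*(1_{\Omega'}g,0)\|^2=\sum_Q\mathbb E\,\|j^*(1_{Q\cap\Omega'}g,0)\|^2\le C\gamma(\tau)^2\|\phi\|^2 .$$
The part on $\Omega\setminus\Omega'$ is bounded directly by (9). We can thus fix a realization $v$, depending on $\phi$, such that $(x,v(x))$ is good a.e. and
$$\|(T^v-T)^*\phi\|\le C(\gamma(\tau)+\varepsilon)\|\phi\|.\tag{11}$$

*Step 2: lamination with $v$ fixed.* By (5), $B^v$ is the mean of $Da(z_{t,y'})^\#$, where
$$z_{t,y'}=\Phi_x^{-1}(v,\omega_t+\varepsilon y'),$$
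$t$ is uniform on $[0,1]$ and $y'$ has density $\rho'$. All these fields have first component $v$, and
$$|z_{t,y'}-jv|\le\mu:=|jv-ju|+C(|ju'-ju|+\varepsilon).$$
The strong law of large numbers and Fubini's theorem give admissible fields $z^1,z^2,\dots$ among them, satisfying (5), such that
$$B_m:=\frac1m\sum_{i\le m}Da(z^i)^\#\to B^v\quad\text{a.e.}$$
The blocks $(B_m)_{22}$ lie in $\mathcal C(x,v(x))$. So the $B_m^\#$ are uniformly bounded, and $T_{B_m^\#}\to T^v$ strongly, together with the adjoints.

Let $h\in X$, and apply Lemma 2.5 to $A^i=Da(z^i)$, $i\le m$. The coefficient $A_{(k)}$ is $Da$ evaluated at the admissible field $\sum\chi_i^kz^i$. This field has first component $v$ and lies within $\mu$ of $jv$. The weak topology is metrizable on bounded sets, so we may take a diagonal sequence in $m$ and $k$. Applying Lemma 2.6 to each of its terms, we obtain $u_k\in\mathcal R$ and $h_k\rightharpoonup h$ with
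$$\limsup\|u_k-v\|\le\delta^{-1}\|\mu\|_2,\qquad\limsup\|F'(u_k)h_k-T^vh\|\le C\sqrt\delta\,\|h\|.\tag{12}$$
The same construction gives (12) for the adjoints.

*Step 3: conclusion.* Choose $\tau,\delta$ so that $C\gamma(\tau)$ and $C\sqrt\delta$ are at most $\eta/4$. We have $\|\mu\|_2\le Cr+C_\tau r^2$. For small $r$, therefore, $C\varepsilon\le\eta/4$ and $u_k\in\mathcal U$ for large $k$. Now (11) and the adjoint form of (12) give (a).

Under the hypothesis of (b), (12) and weak lower semicontinuity of the norm show that $T^v$ and its adjoint are bounded below by $2\eta$. Thus $T^v$ is invertible, with $\|(T^v)^{-1}\|\le1/(2\eta)$. By (10), $T$ is a compact perturbation of an invertible operator. □

**Proof of Theorem 3.1.** (a) The inequality $\le$ is Lemma 2.2(b). Let $c>0$ be less than the lower limit. Choose $\eta$ such that $\operatorname{sur}F'\ge c+\eta$ on $\mathcal U$. By Lemma 3.4(a),
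$$\operatorname{sur}T^\varepsilon(u,u')\ge c\qquad(u,u'\in B(\bar u,r),\ \varepsilon<r).\tag{13}$$
Take $u'=u$ and apply Lemma 2.2(a). Then $F^\varepsilon$ and $F$ are $c$-open on $B(\bar u,r)$.

(b) Suppose that $F$ has an $\ell'$-Lipschitz local inverse, and let $u\in\mathcal R$ be near $\bar u$. Differentiation gives $\|F'(u)h\|\ge\|h\|/\ell'$, and $F'(u)$ is onto by Lemma 2.2(b). Hence $\ell\le\ell'$.

Conversely, let $0<c<1/\ell$. Choose $\eta\le c/2$ such that $\|F'(v)^{-1}\|\le1/(c+\eta)$ on $\mathcal U$. By (13) and Lemma 3.4(b), each $T^\varepsilon(u,u')$ is surjective of index zero. It is therefore invertible, with inverse of norm at most $1/c$.

By Lemma 3.3, $F^\varepsilon$ is locally injective on $B(\bar u,r)$ and satisfies the lower bound required in Lemma 2.1. It is also open, so that lemma applies. With $r'=\min(r,cr/C)$, which does not depend on $\varepsilon$, we obtain
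$$\|F^\varepsilon(u)-F^\varepsilon(u')\|\ge c\|u-u'\|\qquad(u,u'\in B(\bar u,r')).\tag{14}$$
Letting $\varepsilon\to0$ gives the same inequality for $F$. As $F$ is open on this ball, it has a $1/c$-Lipschitz local inverse. □

## 4. Systems without ellipticity

**Theorem 4.1.** *Let $N<d$ and assume only (A). If $\liminf_{\mathcal R\ni u\to\bar u}\operatorname{sur}F'(u)>0$ at some $\bar u$, then (L) holds for every direction $n$. Consequently, both assertions of Theorem 3.1 hold for every $a$ satisfying (A).*

**Proof.** By Lemma 2.6 there are $c,r>0$ such that
$$\|T_{Da(z)}^*\varphi\|\ge c\|\varphi\|\qquad(\varphi\in X)\tag{15}$$
for all admissible fields $z=(v,\xi)$ with $v\in X$ and $\|v-\bar u\|+\|\xi-\nabla\bar u\|_2<r$.

By Fubini's theorem, for a.e. $(x_0,s)$, almost every $\xi$ has two properties: the constant field $(s,\xi)$ is admissible, and $x_0$ is a Lebesgue point of $Da(\cdot,s,\xi)$. Fix such $(x_0,s)$ and such $\xi^1,\dots,\xi^m$, with repetitions allowed. Put $A^i=Da(x_0,s,\xi^i)^T$.

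Since $d\ge2$, points have zero capacity. So there is $v\in X$, as close to $\bar u$ as we wish, with $v=s$ near $x_0$. For a small ball $Q$ about $x_0$ consider the fields
$$z_k=\Big(s,\sum_i\chi_i^k\xi^i\Big)\ \text{ on }Q,\qquad z_k=\big(v+y\operatorname{dist}(\cdot,Q\cup\partial\Omega),\ \nabla\bar u+y'\big)\ \text{ off }Q .$$
For a.e. small $(y,y')$ they are admissible and satisfy (15).

Let $\zeta^1,\dots,\zeta^m\in Z_2$ have mean $\bar\zeta$, and let $\varrho$ be a real measurable function with $|\varrho|=1_Q$. By Lemma 2.4(a), we may test (15) with $\varphi_k$ such that $j\varphi_k-\varrho\sum\chi_i^k(\zeta^i-\bar\zeta)\to0$. This gives
$$c\Big(\frac1m\sum_i|\zeta^i-\bar\zeta|^2\Big)^{1/2}\le|Q|^{-1/2}\limsup_k\Big\|j^*\Big(\varrho\sum_i\chi_i^kA^i(\zeta^i-\bar\zeta)\Big)\Big\|+o(1).\tag{16}$$
Here $o(1)$ comes from freezing the coefficients at $x_0$. It tends to $0$ as $Q$ shrinks, uniformly in $\varrho$.

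First take $m=2$, $A^1=A^2=A$, $\zeta^1=-\zeta^2=\zeta$ and $\varrho=1_Q$. Lemma 2.4(b) removes the $Z_1$-component on the right, so $c|\zeta|\le|A_{22}\zeta|$. Thus all $A^i_{22}$ are invertible, with inverses of norm at most $1/c$.

Next let $e\in Z_2$ be a unit vector and $\zeta^i=(A^i_{22})^{-1}e$. Then $|\zeta^i|\ge1/\Lambda$ and
$$\bar\zeta=He,\qquad H=\frac1m\sum_i(A^i_{22})^{-1}.$$
The vectors $\sigma^i=A^i\zeta^i$ all have $Z_2$-component $e$. Let $\bar\sigma=(\bar\sigma_0,\bar\sigma')$ be their mean. By Lemma 2.4(b), the right side of (16) is at most
$$|Q|^{-1/2}\|j^*(\varrho\bar\sigma)\|+\Lambda|\bar\zeta|+o(1).$$
Because $N<d$, the $N\times d$ matrix $\bar\sigma'$ annihilates a unit vector $\nu$. Take $\varrho=1_Q\operatorname{sign}\sin(l\,x\cdot\nu)$ and let $l\to\infty$. By Lemma 2.4(b) again, $j^*(\varrho\bar\sigma)\to0$. Shrinking $Q$, we obtain $c(1/\Lambda-|\bar\zeta|)\le\Lambda|\bar\zeta|$, that is,
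$$|He|\ge\frac{c}{\Lambda(\Lambda+c)} .$$
Means with equal weights are dense in the closed convex hull. After transposition, this proves (L).

For the last assertion, note that the inequality $\le$ in (a) and the necessity in (b) did not use (L). In the remaining cases the lower limit is positive, so (L) is available. □

The threshold $N<d$ is sharp.

**Theorem 4.2.** *Let $N\ge d$, let $\Omega$ be a ball, and $X=H^1_0(\Omega;\mathbb R^N)$. There is a $C^{1,1}$ Lagrangian such that all $J''(u)$, $u\in\mathcal R$, have uniformly bounded inverses, while $J'$ is neither injective near $0$ nor open at $0$.*

**Proof.** Give $X$ the norm $\|\nabla u\|_2$ and identify it with $X^*$. Let $\mathsf Du=\sum_{i\le d}\partial_iu_i$, and let $Q$ be a smaller concentric ball. Nečas' inequality [17] states that $\|\nabla q\|_{H^{-1}}\ge c\|q-\bar q\|_2$, where $\bar q$ is the mean of $q$ over $\Omega$. It gives $\gamma>0$ such that $\|\mathsf D^*q\|^2\ge\gamma\|q\|_2^2$ for all $q$ vanishing off $Q$. With $K=2/\gamma$ and $t^-=\max(-t,0)$, put
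$$J(u)=\frac12\int_\Omega|\nabla u|^2-\frac K2\int_Q((\mathsf Du)^-)^2 .$$
For $u\in\mathcal R$ we have $J''(u)=I-K\mathsf D^*1_E\mathsf D$ with $E\subset Q$. The nonzero spectrum of $\mathsf D^*1_E\mathsf D$ is that of $1_E\mathsf D\mathsf D^*1_E$ on $L^2(E)$, so it lies in $[\gamma,\infty)$. Hence $\|J''(u)^{-1}\|\le1$.

Let $\psi$ be the regular radial solution of $\Delta\psi=1_Q-|Q|/|\Omega|$, and $v=(\nabla\psi,0,\dots,0)\in X$. Integration by parts shows that $v=\mathsf D^*1_Q$. On $Q$, $\mathsf Dv$ equals a constant $\theta$, and $\theta|Q|=\|v\|^2\ge\gamma|Q|$. Since $J'(u)=u+K\mathsf D^*(1_Q(\mathsf Du)^-)$ and $K\theta\ge2$,
$$\langle J'(u),v\rangle=\int_Q\big(\mathsf Du+K\theta(\mathsf Du)^-\big)\ge0 .$$
So the range of $J'$ lies in a half-space with $J'(0)=0$ on its boundary. Moreover, $J'(tv)=tv$ and $J'(-tv)=(K\theta-1)tv$ for $t\ge0$, which excludes injectivity. □

## 5. Stability of extremals

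**Corollary 5.1.** *Let $L$ be a $C^{1,1}$ Lagrangian, and suppose that $N<d$ or (L) holds. For $\bar u\in X$ the following are equivalent:*

1. *$J'$ is strongly regular at $\bar u$;*
2. *the map $f\mapsto\{u:J'(u)=f\}$ has the Aubin property at $J'(\bar u)$ for $\bar u$;*
3. *for some $c>0$, $\|J'(u)-J'(u')\|\ge c\|u-u'\|$ for all $u,u'$ near $\bar u$;*
4. *for some $c>0$, $\|J''(u)h\|\ge c\|h\|$ for all $h\in X$ and all $u\in\mathcal R$ near $\bar u$.*

**Proof.** Clearly 1 implies 2 and 3. Differentiating 3 gives 4. Since $J''(u)$ is symmetric, Lemma 2.2(b) shows that 2 implies 4. A symmetric operator that is bounded below is invertible. So 4 implies 1, by Theorems 3.1 and 4.1. □

**Remarks.** (1) The extremal need not be a minimizer and may contain Lagrange multipliers. For example, let $U$ be any nonempty closed convex set and let $g$ be a $C^{1,1}$ Lagrangian depending only on $(x,y)$. Consider the minimization of $\int g(x,y)+\frac12|v|^2$ subject to $-\Delta y=v$, $y\in H^1_0$ and $v(x)\in U$. After elimination of $v$, its optimality system is the Euler–Lagrange equation of
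$$\nabla y\cdot\nabla p+g(x,y)-\tfrac12|p|^2+\tfrac12\operatorname{dist}^2(p,U).$$
This Lagrangian satisfies (L) in every dimension.

(2) Suppose that $N<d$ or (L) holds, and that $\|F'(u)^{-1}\|\le1/c$ on all of $\mathcal R$. By Lemma 2.1, $F$ is then a homeomorphism of $X$ onto $X^*$ with $1/c$-Lipschitz inverse.

The next two examples show that the criterion cannot be replaced by the customary ones.

**Example 5.2** (Clarke's condition is not necessary, and mollification can destroy stability). Let $d=1$, $N=2$, $\Omega=(0,\pi/2)$ and $X=\{u\in H^1:u(0)=0\}$. Here subscripts denote coordinates in $\mathbb R^2$. Mollify $\max(t^2,4|t|-3)$ slightly, with an even kernel, to get an even convex function $\chi$. For small $\eta>0$,
$$W^*(\sigma)=\tfrac12|\sigma|^2+\eta\,\sigma_2^2\chi(\sigma_1/\sigma_2)$$
extends to a strongly convex, $2$-homogeneous $C^{1,1}$ function, smooth off $0$, with $\partial_{11}W^*\ge1$. Near the lines $\sigma_1=\pm2\sigma_2$ its Hessian is
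$$B^\pm=\begin{pmatrix}1&\pm4\eta\\\pm4\eta&1-6\eta\end{pmatrix}.$$
The matrix $\bar A=\frac12((B^+)^{-1}+(B^-)^{-1})$ is diagonal, with first entry $\mu=(1-6\eta)/(1-6\eta-16\eta^2)\in(1,2)$. Let $W$ be the conjugate of $W^*$, and $L(s,\xi)=W(\xi)-\frac\mu2s_1^2$.

For $u\in\mathcal R$ put $A=D^2W(u')$. Let $\lambda_1\le\lambda_2$ be the first min-max values of $\int Ah'\cdot h'/\int h_1^2$. Since $A=I+O(\eta)$, we have $\lambda_2\ge9-O(\eta)$. For $h\in X$ with $h'=\cos x\,A^{-1}e_1$,
$$\frac\pi4\le\int(A^{-1})_{11}\cos^2x=\int Ah'\cdot h'=\int h_1\sin x\le\Big(\frac\pi4\int h_1^2\Big)^{1/2},$$
so $\lambda_1\le1$. Thus $\mu$ stays uniformly away from the eigenvalues, and $J'$ is a bi-Lipschitz homeomorphism by Remark (2).

However, the form $\int\bar Ah'\cdot k'-\mu h_1k_1$ has $h=\sin x\,e_1$ in its kernel. It belongs to $\partial_c^2J(0)$, being the mean of two Hessians attained arbitrarily near $0$. Now mollify $W$ with a kernel that has half its mass in each of the cones where $D^2W=(B^\pm)^{-1}$. At every scale of mollification, this singular form is the second variation at $0$.

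**Example 5.3** (Nearby fields cannot replace nearby functions). Let $E\subset\mathbb R$ be a Borel set with $|E|\le1/3$, such that $E$ and its complement meet every interval in positive measure. Put $g(s)=\int_0^s1_E$ and
$$F(u)=-u''-\pi^2g(x+u)\quad\text{on }H^1_0(0,1).$$
Superposition with $g$ is continuous on $H^1$ [14]. Hence $g'(x+u)\to1_E$ in $L^2$ as $\mathcal R\ni u\to0$. So $F'(u)$ converges in norm to $-d^2/dx^2-\pi^21_E$, which is coercive, and $F$ is strongly regular at $0$.

Yet there are admissible fields $z=(s,0)$, uniformly as small as we wish, with $g'(x+s(x))=1$ a.e. For these fields $T_{Da(z)}=-d^2/dx^2-\pi^2$ is singular.

## 6. Stability of second-order subdifferentials of Clarke's type

Let $L$ be a $C^{1,1}$ Lagrangian, with $N<d$ or (L), and let $J'$ be strongly regular at $\bar u$. Put $\bar f=J'(\bar u)$ and let $S$ be the local inverse. The local Legendre transform
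$$V(f)=\langle f,Sf\rangle-J(Sf)$$
is $C^{1,1}$ near $\bar f$, with $V'=S$.

By Theorem 4.1, (L) holds in both cases. So Lemma 3.2 provides Lagrangians, smooth in $z$, with functionals $J^\varepsilon$. By (14) and openness, the maps $(J^\varepsilon)'$ have uniformly Lipschitz local inverses $S^\varepsilon$ on a fixed ball about $\bar f$, and $\|S^\varepsilon f-Sf\|=O(\varepsilon)$ uniformly there. Let $V^\varepsilon$ be the corresponding Legendre transforms. The following result needs no convergence in the Lipschitz seminorm.

**Theorem 6.1.** *Under these assumptions, for all $h_1,h_2\in X^*$,*
$$V^{00}(\bar f;h_1,h_2)=\limsup_{\mathcal R\ni u\to\bar u}\langle h_2,J''(u)^{-1}h_1\rangle=\limsup_{f\to\bar f,\ \varepsilon\to0}(V^\varepsilon)^{00}(f;h_1,h_2).$$
*In particular,*
$$w^*\text{-}\limsup_{f\to\bar f,\ \varepsilon\to0}\partial_c^2V^\varepsilon(f)\subset\partial_c^2V(\bar f).$$

**Proof.** Denote the three quantities by $\alpha_1,\alpha_2,\alpha_3$. For $u\in\mathcal R$ near $\bar u$,
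$$F(u+tF'(u)^{-1}h_1)=F(u)+th_1+o(t).$$
Since $S$ is Lipschitz, its Gateaux derivative at $F(u)$ is $F'(u)^{-1}$. Thus $\alpha_2\le\alpha_1$.

In the same way, $S^\varepsilon$ has at every $f$ the Gateaux derivative $T^{-1}$, where $T=(F^\varepsilon)'(S^\varepsilon f)$. By the mean value theorem, $\alpha_3$ is the upper limit of $\langle h_2,T^{-1}h_1\rangle$. Since $S^\varepsilon\to S$ uniformly, the same theorem gives $\alpha_1\le\alpha_3$.

Finally, let $\eta>0$ be small, and let $(f,\varepsilon)$ be close enough to $(\bar f,0)$. Apply Lemma 3.4(a) to $\phi=(T^*)^{-1}h_2$. The inverses being uniformly bounded,
$$\limsup_k\|\phi_k-(F'(u_k)^*)^{-1}h_2\|=O(\eta).$$
Hence
$$\langle h_2,T^{-1}h_1\rangle=\lim_k\langle h_1,\phi_k\rangle\le\sup_{u\in\mathcal R\cap B(\bar u,\eta)}\langle h_2,F'(u)^{-1}h_1\rangle+O(\eta).$$
Letting $\eta\to0$ gives $\alpha_3\le\alpha_2$. The inclusion follows from the definition of $\partial_c^2$. □

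Example 5.2 shows that ordinary mollification cannot replace $J^\varepsilon$ here.

For the Moreau–Yosida approximation $J_\lambda(y)=\min_{u\in X}\{J(u)+\frac1{2\lambda}\|u-y\|^2\}$, no structural condition is needed.

**Corollary 6.2.** *Let $L$ be any $C^{1,1}$ Lagrangian, with $N,d$ arbitrary, and let $0<\lambda<1/\Lambda$. Identify $X$ with $X^*$, and let $\bar u$ be the minimizer defining $J_\lambda(y)$. Then*
$$J_\lambda^{00}(y;h_1,h_2)=\limsup_{\mathcal R\ni u\to\bar u}\big\langle J''(u)(I+\lambda J''(u))^{-1}h_1,h_2\big\rangle .$$

**Proof.** The Lagrangian $\lambda L+\frac12|z|^2$ is uniformly strongly convex in $z$ and has the same set $\mathcal R$. It satisfies (L), and its Euler–Lagrange operator $I+\lambda J'$ has a Lipschitz inverse $S$. Since $J_\lambda'=\lambda^{-1}(I-S)$, the formula follows from Theorem 6.1 applied with $-h_2$ in place of $h_2$. □
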